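\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{THEOREM}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Universality and Slow Convergence\\ in Bargaining with Middlemen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the network determines in the search and bargaining model of Nguyen, Subramanian and Berry, assuming zero transaction costs, unit values, equal populations and uniform matching. Without middlemen, equilibrium payoffs are unique. With middlemen, we show that the set of limit stationary equilibrium payoffs can be homeomorphic to any nonempty finite simplicial complex, with one network serving for every discount factor $\delta$, and that no other shape occurs. Computing a point close to an exact equilibrium is as hard as it is for three-player games, and deciding whether payoffs are non-unique is $\exists\mathbb R$-complete. We also give networks of size polynomial in $\ell$ in which producers get almost all of the surplus while $1-\delta$ ranges from an inverse polynomial down to $2^{-2^\ell}$, but almost none as $\delta\to1$. This doubly exponential scale is the worst possible. Our networks are dense and contain direct links between producers and consumers.
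\end{abstract}

\section{Introduction}\label{intro}

One aim of network models of bargaining is to read the division of surplus off the graph. When producers deal directly with consumers, \cite{Manea2011} achieves this. In his model payoffs are unique at every discount factor, and a combinatorial procedure gives their limit as agents become patient.

\cite{NSB2013} bring middlemen into a model of this kind. A middleman has to buy before he can sell, so the fraction of middlemen who hold a good becomes part of the equilibrium. They prove that a \emph{limit stationary equilibrium} always exists and that patient agents use the cheapest routes. They then find the shares of producers and consumers in several small networks, mostly in the limit $\delta\to1$. It is natural to hope for a general theory behind these examples: a description of the equilibrium set, a procedure that finds the shares, and a guarantee that the limit describes reasonably patient agents.

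This paper gives tight negative answers on all three points. We work only with \emph{plain} networks, in which costs are zero, values are one, populations are equal and links are selected uniformly. These are the assumptions under which \citet[Section 4]{NSB2013} study competition among middlemen. The only data are the graph and $\delta$, and no route has more than one middleman. We now describe the three findings.

\subsection*{Shape of the equilibrium set}
Take any finite game with two actions per player and integer payoffs. We build a plain network with one group of middlemen for each player, together with auxiliary agents. The equilibrium inventories of these groups are exactly the mixed Nash equilibria of the game, and the same network works for every $\delta\in(0,1)$. The construction applies to arbitrary polynomial conditions (Theorem~\ref{th:main}). It follows that, up to homeomorphism, the equilibrium payoff sets of plain networks are exactly the nonempty finite simplicial complexes (Theorem~\ref{th:shape}). So the existence theorem cannot be supplemented by connectedness, finiteness or any other restriction on the shape of this set.

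The difficulty is that a plain network has no numbers to tune, and all prices move with $\delta$. Our way around this is that the discount factor, together with the total inventory of the market, acts on local inventories through a fractional linear map. Such maps preserve cross-ratios. We arrange the links so that a middleman's decision to buy depends only on a cross-ratio of four inventories.

\subsection*{Predicting the share of surplus}
Computing a point near an exact equilibrium of a plain network is $\mathrm{FIXP}_a$-complete, and hence PPAD-hard. For patient agents, even a rough prediction of the shares is hard. It is $\exists\mathbb R$-hard to tell a network with unique payoffs, in which producers get 99\% of the surplus, from one in which their equilibrium share comes within 1\% of every number in $[0,1]$. See Theorem~\ref{th:hard}.

\subsection*{How patient is patient?}
In a plain network without middlemen, payoffs are near their limit once $1-\delta$ is polynomially small. With middlemen, $1-\delta$ may have to be doubly exponentially small. Over a long range of discount factors before that point, the limit can name the wrong side of the market as the one that gets nearly everything. Theorem~\ref{th:slow} states this, along with a doubly exponential upper bound.

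\subsection{Related Work}
The model is that of \cite{NSB2013}, who combine the search frictions of \cite{RW1987} with the networks of \cite{Blume2009}. They point out that equilibria need not be unique, and give a triangle with two routes of equal cost as an instance. \cite{NSB2016} develop the analysis of delay and of the trade pattern of patient agents. We know of no earlier description of the possible equilibrium sets in this model, and of no lower bound on computation or on convergence to the patient limit. Multiple equilibria are known in other search models with endogenous stocks \citep{Manea2017,NWW2019,GWW2024}.

Universality theorems for Nash equilibria are due to \cite{Datta2003}, \cite{BV2014} and \cite{VV2016}, among others. \cite{EY2010} introduced the class FIXP, and \cite{Garg2017} encode polynomial equations in Leontief markets. For competition on networks, PPAD-hardness was recently proved for Bertrand sellers \citep{HS2026} and for Cournot firms \citep{HM2026}. These constructions use payoffs, utilities or market sizes to store the instance, whereas ours has only an unweighted graph.

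We borrow several ideas. Doing arithmetic with cross-ratios goes back to von Staudt and underlies the universality theorem of \cite{Mnev1988}. Reading a signal as the difference between two mirror images is the principle of a bridge circuit. Repeated squaring is a standard source of doubly exponentially small numbers, as in \cite{EY2010}, and real algebraic geometry is a standard source of matching bounds, as in the work of \cite{Hansen2011} on stochastic games.

Section~\ref{model} recalls the model. Section~\ref{concept} states the equilibrium conditions and simplifies them for nearly complete networks. Section~\ref{univ} gives the construction and its consequences, and Section~\ref{patient} treats patient agents. Section~\ref{conc} lists open questions. The longer proofs are in the appendix.

\section{The Model}\label{model}
We summarize the game of \cite{NSB2013}.

\subsubsection*{Trading Network:}
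A trading network is a directed graph $(\cV,\cE)$ whose nodes are divided into producers $\mathcal P$, middlemen $\mathcal M$ and consumers $\cC$. A link goes from a producer to a consumer, from a producer to a middleman, or from a middleman to a consumer. Node $i$ stands for a population of size $N_i$, link $(i,j)$ has a transaction cost $C_{ij}$, and consumer $c$ values the good at $V_c$. We refer to a node simply as a producer, a middleman or a consumer.

\subsubsection*{The Bargaining Process:}
In each period a link $(i,j)$ is drawn with probability $\pi_{ij}$, and an agent is drawn at each end. If the first has a good and the second does not, a fair coin decides who makes a take-it-or-leave-it offer. Producers and consumers who trade are replaced. Middlemen stay forever and hold at most one unit. The populations and the frequency of meetings are then scaled up together, and $\delta\in(0,1)$ is the discount factor per unit of time.

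\begin{definition}
A network is \emph{plain} if $C_{ij}=0$, $V_c=1$, $N_i=1$ and $\pi_{ij}=1/|\cE|$ throughout. Its \emph{friction} is $r=2|\cE|\ln(1/\delta)$.
\end{definition}

{\it Remark:} The friction is called $f(\delta)$ by \cite{NSB2013}. It decreases from $\infty$ to $0$ as $\delta$ increases from $0$ to $1$. The condition $r\le1$, which appears below, means $\delta\ge\exp(-1/(2|\cE|))$. All networks in this paper are plain.

\section{Solution Concept And Nearly Complete Markets}\label{concept}

\subsection{Limit stationary equilibrium}
The \emph{state} $\mu\in[0,1]^{\mathcal M}$ gives the fraction of agents at each middleman node who hold a good. Let $\lambda_{ij}\in[0,1]$ be the probability that a feasible meeting on $(i,j)$ ends in trade. Let $u_1(i)$ and $u_0(i)$ be the payoffs at $i$ with and without a good, so that $u_0(p)=0$ and $u_1(c)=1$. We call $x_i=u_1(i)-u_0(i)$ the \emph{price} at $i$, and put $z_{ij}=x_j-x_i$. We write $\pos{a}=\max\{a,0\}$ and $\clip(a)=\min\{1,\pos a\}$.

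In these terms the definition of \citet[Section 3]{NSB2013} reads as follows. All sums run over neighbors.

\begin{definition}
A \emph{limit stationary equilibrium}, or equilibrium for short, is a triple $(\lambda,\mu,x)$ such that
\begin{align}
r x_p&=\sum_c\pos{z_{pc}}+\sum_m(1-\mu_m)\pos{z_{pm}} &&(p\in\mathcal P),\label{eq:p}\\
r x_m&=\sum_c\pos{z_{mc}}-\sum_p\pos{z_{pm}} &&(m\in\mathcal M),\label{eq:m}\\
r(1-x_c)&=\sum_p\pos{z_{pc}}+\sum_m\mu_m\pos{z_{mc}} &&(c\in\cC),\label{eq:c}\\
\mu_m\sum_c\lambda_{mc}&=(1-\mu_m)\sum_p\lambda_{pm} &&(m\in\mathcal M),\label{eq:bal}
\end{align}
and on every link, $\lambda_{ij}=1$ if $z_{ij}>0$ and $\lambda_{ij}=0$ if $z_{ij}<0$.
\end{definition}

A producer's payoff is $u_1(p)=x_p$ and a consumer's is $u_0(c)=1-x_c$. The two sums in \eqref{eq:m} are $ru_1(m)$ and $ru_0(m)$. So, for a given $r$, the payoff vector and the price vector are continuous functions of each other.

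\begin{lemma}\label{lem:prices}
For every state $\mu$, equations \eqref{eq:p}--\eqref{eq:c} have a unique solution $x$. It lies in $[0,1]^{\cV}$ and is continuous in $\mu$. The set of equilibria is nonempty, compact and semialgebraic.
\end{lemma}
\pf{Lemma~\ref{lem:prices}} See Appendix~\ref{app:prices}. Nonemptiness is the existence theorem of \cite{NSB2013}.

\subsection{Nearly complete markets}
In our networks almost every producer--consumer and middleman--consumer link is present, so we describe them by their missing links. From now on $n=|\cC|$. We write $y_c$ for the price $x_c$ of a consumer, and $y(A)=\sum_{c\in A}y_c$.

The middlemen are partitioned into \emph{groups}. The members of a group $g$ have the same neighbors, among which is exactly one producer, the \emph{supplier} $p(g)$. A \emph{seller} is a producer or a group. Seller $s$ \emph{misses} the consumers to which it is not linked, and $A_s$ is the set of these. We require $|A_g|=|A_{p(g)}|\ge1$. Each group has a positive integer \emph{capacity} $T_g$ and has
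\[
L_g=T_g\,(n-|A_g|+1)
\]
members. A producer has capacity $T_p=1$. A producer is \emph{free} if it misses no consumer and supplies no group. A consumer is \emph{free} if no seller misses it.

\begin{definition}
Let $k\ge1$ and $M\ge100k^2$. A network of this form is a \emph{$(k,M)$-market} if
\begin{itemize}
\item $|A_s|\le k$ for every seller $s$, and $\sum_{s:\,c\in A_s}T_s\le k$ for every consumer $c$;
\item $n\ge 2M$, and there are at least $M$ free producers and at least $n/2$ free consumers.
\end{itemize}
\end{definition}

The \emph{stock} of a group is $w_g=\sum_{m\in g}\mu_m$, and that of a producer is $w_p=1$. The total stock and the stock missing at $c$ are
\[
S=\sum_s w_s,\qquad h_c=\sum_{s:\,c\in A_s}w_s .
\]
Given the prices of the neighbors of $m$, equation \eqref{eq:m} has only one solution $x_m$. So the members of $g$ share a price $x_g$. Put $z_g=x_g-x_{p(g)}$ and
\[
b_g=-\pos{z_g},\qquad b_p=\sum_{g:\,p(g)=p}(L_g-w_g)\pos{z_g}.
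\]
Then \eqref{eq:p}--\eqref{eq:c} become
\begin{equation}\label{eq:agg}
rx_s=\sum_{c\notin A_s}\pos{y_c-x_s}+b_s,\qquad
r(1-y_c)=\sum_{s:\,c\notin A_s}w_s\pos{y_c-x_s}.
\end{equation}
By Lemma~\ref{lem:prices}, prices therefore depend only on the stocks, and do so continuously. We call $w$ \emph{feasible} if $0\le w_g\le T_g$ for all $g$. Group $g$ satisfies the \emph{entry condition} if
\[
z_g>0\ \Rightarrow\ w_g=T_g,\qquad z_g<0\ \Rightarrow\ w_g=0 .
\]

\begin{lemma}\label{lem:market}
The following hold in a $(k,M)$-market for every $r>0$.
\begin{enumerate}
\item[(a)] A vector $w$ is the stock vector of an equilibrium if and only if it is feasible and every group satisfies the entry condition.
\item[(b)] Let $w$ be feasible. The free producers share a price $x_0$, the free consumers share a price $y_0$, and $z_0=y_0-x_0>0$. For all $s$ and $c$, linked or not,
\begin{equation}\label{eq:zeta}
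\zeta_{sc}:=(y_c-x_s)/z_0\in[1,\,1+4k/M].
\end{equation}
Moreover,
\begin{align}
(r+n-|A_s|)\,x_s&=y(\cC)-y(A_s)+b_s,\label{eq:lins}\\
(r+S-h_c)\,y_c&=r+\sum_sw_sx_s-\sum_{s:\,c\in A_s}w_sx_s,\label{eq:linc}\\
(r+n)(x_0-x_s)/z_0&=\sum_{c\in A_s}\zeta_{sc}-b_s/z_0,\label{eq:rels}\\
\hat h_c:=(r+S)(y_c-y_0)/z_0&=\sum_{s:\,c\in A_s}w_s\zeta_{sc}\in[h_c,\,h_c+\tfrac1{25}].\label{eq:relc}
\end{align}
\end{enumerate}
\end{lemma}
\pf{Lemma~\ref{lem:market}} See Appendix~\ref{app:market}.

\section{Universality Of The Equilibrium Set}\label{univ}

A \emph{system} is a list $P=(P_1,\dots,P_\ell)$ of integer polynomials in $t_1,\dots,t_\ell$. Its solution set is
\[
\Sol(P)=\{t\in[0,1]^\ell:\ \text{for all } i,\ \ P_i(t)>0\Rightarrow t_i=1,\ \ P_i(t)<0\Rightarrow t_i=0\}.
\]
Its size is $\ell$ plus the sum of $|\text{coefficient}|\cdot(1+\text{degree})$ over all monomials. For example, if $P_i$ is the expected gain of player $i$ from action $1$ over action $0$ in a two-action game, then $\Sol(P)$ is the set of Nash equilibria. We often use the following fact: if $P_i=F-at_i$ with $a>0$, the condition on $t_i$ says that $t_i=\clip(F/a)$.

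\begin{theorem}\label{th:main}
Given a system $P$ and $\eps\in(0,1)$, one can construct a plain network with disjoint sets of middlemen $g_1,\dots,g_\ell$, in time polynomial in the size of $P$ and in $1/\eps$, such that the following hold for every $\delta\in(0,1)$. Write $t_i=\sum_{m\in g_i}\mu_m$.
\begin{enumerate}
\item[(a)] The vectors $t$ that occur in equilibrium are exactly the points of $\Sol(P)$.
\item[(b)] Two equilibria have the same payoff vector if and only if they have the same $t$. The resulting bijection between equilibrium payoff vectors and $\Sol(P)$ is a homeomorphism.
\item[(c)] If $r\le1$, then in every equilibrium each producer's payoff is within $\eps$ of $t_1$, and each consumer's payoff is within $\eps$ of $1-t_1$.
\end{enumerate}
\end{theorem}

{\it Remark:} Parts (a) and (b) are exact. Part (c) shows that the differences between equilibria are economically large, since the first coordinate of the solution sets the share of every producer in the market.

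We first put $P$ in a normal form, then build the network, and then analyze it.

\subsection{Programs}
For $\alpha=(\alpha_1,\alpha_2,\alpha_3,\alpha_4,\dots)$ define
\[
H_1(\alpha)=(\alpha_3-\alpha_1)(\alpha_2-\alpha_4),\qquad
H_2(\alpha)=(\alpha_4-\alpha_1)(\alpha_2-\alpha_3),\qquad H=H_1+H_2 .
\]
For four distinct points, $H=0$ says that their cross-ratio is $-1$. Expanding gives
\begin{equation}\label{eq:H}
H(\beta',\beta+1,\beta,\beta)=2(\beta-\beta'),\qquad H(t+a,\,1+a,\,2a,\,0)=2(a^2-t).
\end{equation}

A \emph{form} is a nonnegative integer plus a sum of distinct variables.

\begin{definition}
A \emph{program} consists of variables $t_1,\dots,t_N$, an integer $J\ge10$, a set $I$ of $J^2$ indices of variables, and a \emph{rule} for each variable $t_v$. A rule is a bit $e\in\{0,1\}$ and a list of forms $\alpha_1,\dots,\alpha_j$, with $4\le j\le10$, such that $t_v$ does not occur in $\alpha_2,\alpha_3,\alpha_4$. The rule is \emph{ordinary} if $e=0$ and $j=4$, and its polynomial is then $Q_v=H(\alpha)$.
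\end{definition}

Rules that are not ordinary are needed only in Section~\ref{patient}.

\begin{lemma}\label{lem:normal}
Given a system $P$ and $J\ge10$, one can construct a program with ordinary rules such that projection to the first $\ell$ coordinates is a bijection from $\Sol(Q)$ to $\Sol(P)$. On $\Sol(Q)$, the variables indexed by $I$ have a common value $t_*$, and
\begin{equation}\label{eq:tstar}
\frac1{1+Jt_*}=\max\Big\{t_1,\frac1{J+1}\Big\}.
\end{equation}
The running time and the constants in the forms are polynomial in $J$ and the size of $P$. If $P_i$ is the zero polynomial, so is $Q_i$.
\end{lemma}
\pf{Lemma~\ref{lem:normal}} See Appendix~\ref{app:normal}.

\subsection{The network of a program}
The network has one block for each variable, an amplifier, and free agents. Each group is either \emph{active}, with capacity $1$, or \emph{passive}, with a capacity $T$ chosen below.

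\subsubsection*{Blocks:}
Let $t_v$ have the rule $(e;\alpha_1,\dots,\alpha_j)$. Its block contains \emph{test} consumers $c^+_{qi}$ and $c^-_{qi}$ for $q\in\{1,2\}$ and $1\le i\le j$. We say that these \emph{carry} the form $\alpha_i$. The block also contains a set $B$ of four \emph{ballast} consumers, a \emph{bias} consumer and a \emph{gauge} consumer. Put
\[
X^+=\{c^-_{11},\,c^+_{13},\,c^-_{21},\,c^+_{24}\},\qquad
Y^+=\{c^+_{12},\,c^-_{14},\,c^+_{22},\,c^-_{23}\},
\]
and define $X^-$ and $Y^-$ by reversing all signs. Outside the blocks there is one \emph{meter} consumer. Let $O_v$ consist of the gauge consumer of this block, the test consumers of all blocks that carry a form containing $t_v$, and the meter if $v\in I$. By the restriction on rules, $O_v$ is disjoint from $Y^+\cup Y^-$. The sellers of the block are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Seller & Consumers missed\\
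\hline
producers $a_q^\pm$, $q=1,2$ & $c^\pm_{q1},\dots,c^\pm_{qj}$, and the bias consumer if $q=2$, $e=1$\\
producer $\sigma^+$ & $X^+$ and the bias consumer\\
producer $\sigma^-$ & $X^-$\\
producers $p^\pm$ & $Y^\pm\cup O_v$\\
producers $\bar p^\pm$ & $Y^\pm$\\
active group $g_v$, supplied by $p^+$ & $B\cup O_v$\\
passive group $\bar g_v$, supplied by $\bar p^-$ & $B$\\
\hline
\end{tabular}
\end{center}

We identify $t_v$ with the stock of $g_v$. Once all blocks are in place, $c^+_{qi}$ and $c^-_{qi}$ are missed by equally many producers, and by at most $K=2N+3$. We add to the block \emph{padding} producers that miss exactly this pair, until that number is $K$ plus the constant term of $\alpha_i$. Then
\begin{equation}\label{eq:carry}
h_c=K+\alpha_i(t)\qquad\text{for } c=c^\pm_{qi}.
\end{equation}

\subsubsection*{Amplifier:}
The amplifier has $M$ \emph{outlet} consumers, indexed modulo $M$, and a producer $p_*$ that misses only the meter. For each $i$ it has a passive group, supplied by $p_*$, that misses only outlet $i$. For each $i$ it also has a producer that misses outlets $i,\dots,i+2J^2-1$. The missing stock is $1+2J^2+\sum_{v\in I}t_v$ at the meter, and $2J^2+w_g$ at the outlet of group $g$.

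\subsubsection*{Parameters:}
Let $k_0$ bound every $|A_s|$, and also the total number of producers and active groups that miss any one consumer. It can be chosen independently of $M$, and the meter forces $k_0>3J^2$. Put $T=k_0+1$ and $k=2k_0+1$. Choose $M_0\ge100k^2$ larger than both the number of consumers in all blocks and the total capacity of all block sellers. For any $M\ge M_0$, add $M$ free producers, and enough free consumers to make $n=JM$.

Each consumer is missed by at most one passive group, and at most $2M\le n/2$ consumers are not free. So the result is a $(k,M)$-market. The number $M_0$ is polynomial in $N$, $J$ and the constants in the forms. The size of the network is polynomial in $M$.

\subsection{What the network computes}
Call a stock vector \emph{settled} if it is feasible and all passive groups satisfy the entry condition.

\begin{lemma}\label{lem:passive}
Every $t\in[0,1]^N$ extends to a settled stock vector. At a settled vector, every passive group $g$ has $z_g=0$, $b_g=b_{p(g)}=0$ and $y(A_g)=y(A_{p(g)})$.
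\end{lemma}
\pf{Lemma~\ref{lem:passive}}
Fix $t$, and send each passive stock $w_g$ to the point of $[0,T]$ nearest to $w_g+z_g$. This map is continuous. By Brouwer's theorem it has a fixed point, and that point is settled.

Now take a settled vector and a passive group $g$ with supplier $p$. For $c\in A_g$ and $c'\in A_p$, the construction gives
\begin{equation}\label{eq:room}
h_c-w_g+1\le h_{c'}\le T-1 .
\end{equation}
Indeed, in a block $h_c-w_g=t_v\le1$ and $h_{c'}\ge K$. In the amplifier $h_c-w_g=2J^2$ and $h_{c'}\ge2J^2+1$. In both cases no passive group misses $c'$, so $h_{c'}\le k_0$. By \eqref{eq:lins},
\begin{equation}\label{eq:zg}
(r+n-|A_g|)\,z_g=y(A_p)-y(A_g)+b_g-b_p .
\end{equation}
Suppose $z_g>0$. Then $w_g=T$, so \eqref{eq:relc} and \eqref{eq:room} give $y_c>y_{c'}$ for all such $c,c'$. As $b_g\le0\le b_p$, this contradicts \eqref{eq:zg}. Thus $z_g\le0$ for every passive group. Their suppliers supply only passive groups, so $b_g=b_p=0$. Suppose $z_g<0$. Then $w_g=0$, so \eqref{eq:relc} and \eqref{eq:room} give $y_c<y_{c'}$, which again contradicts \eqref{eq:zg}. Hence $z_g=0$, and \eqref{eq:zg} gives the last claim.
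\done

In a block this says that $y(B)=y(Y^-)$. The active group therefore faces the same total of consumer prices as $p^-$, the mirror image of its supplier. Its decision to buy depends only on differences between mirror images, and these can be computed exactly.

\begin{lemma}\label{lem:test}
Consider a settled stock vector, and put $R=r+S-K$. For a variable $t_v$ with rule $(e;\alpha_1,\dots,\alpha_j)$, evaluate the forms at $t$ and let
\[
\Lambda=r+n-j-\sum_{i=1}^j\frac1{R-\alpha_i}.
\]
Then $\Lambda\ge n-11$, and
\[
\operatorname{sign}z_{g_v}=\operatorname{sign}\Big(\frac{H_1(\alpha)}{\Lambda}+\frac{H_2(\alpha)}{\Lambda-e}\Big).
\]
In particular, if the rule is ordinary, then $\operatorname{sign}z_{g_v}=\operatorname{sign}Q_v(t)$ for every $r$.
\end{lemma}
\pf{Lemma~\ref{lem:test}}
Put $\omega_i=1/(R-\alpha_i)$. By \eqref{eq:carry}, $R-\alpha_i=r+S-h_c$ for $c=c^\pm_{qi}$, and this is at least $M$ because of the free producers. So $0<\omega_i\le1/M$ and $\Lambda\ge n-11$. Define
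\begin{align*}
\Delta_{qi}&=y_{c^+_{qi}}-y_{c^-_{qi}}, & G_q&=x_{a_q^-}-x_{a_q^+}, \qquad \Gamma=x_{\sigma^-}-x_{\sigma^+},\\
W&=y(Y^+)-y(Y^-), & E&=(x_{p^-}-x_{p^+})+(x_{\bar p^-}-x_{\bar p^+}).
\end{align*}

First, $\Gamma>0$. This is because $\sigma^+$ misses five consumers and $\sigma^-$ misses four, so \eqref{eq:zeta} and \eqref{eq:rels} give $(r+n)\Gamma/z_0\ge5-4(1+4k/M)>0$.

Second, we relate $z=z_{g_v}$ and $E$ to $W$. Put $D=r+n-4-|O_v|\ge2$ and $L=L_{g_v}-t_v\ge0$. By \eqref{eq:lins} and Lemma~\ref{lem:passive},
\[
Dz+(1+L)\pos z=W,\qquad D(x_{p^-}-x_{p^+})=W-L\pos z,\qquad (r+n-4)(x_{\bar p^-}-x_{\bar p^+})=W .
\]
The first equation shows that $z$ has the sign of $W$, and that $W-L\pos z$ lies between $0$ and $W$. The other two then give $E=\rho W$ for some $\rho\in[0,1]$.

Third, we compute $W$. Let $\phi_{qi}$ be $1$ if $c^+_{qi}\in X^+$, $-1$ if $c^-_{qi}\in X^+$, and $0$ otherwise. Define $\psi_{qi}$ in the same way from $Y^+$. Then $\phi_{qi}\psi_{qi}=0$ and $W=\sum_{q,i}\psi_{qi}\Delta_{qi}$. Subtract \eqref{eq:linc} at $c^-_{qi}$ from \eqref{eq:linc} at $c^+_{qi}$. Sellers that miss both or neither cancel. These include all groups, all padding producers and all sellers outside the block. What remains is
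\begin{equation}\label{eq:delta}
\Delta_{qi}=\omega_i\,(G_q+\phi_{qi}\Gamma+\psi_{qi}E).
\end{equation}
Put $e_1=0$, $e_2=e$, $\Phi_q=\sum_i\phi_{qi}\omega_i$ and $\Psi_q=\sum_i\psi_{qi}\omega_i$. Equation \eqref{eq:lins} gives $(r+n-j-e_q)G_q=\sum_i\Delta_{qi}$, so summing \eqref{eq:delta} over $i$ yields
\[
(\Lambda-e_q)\,G_q=\Gamma\Phi_q+E\Psi_q .
\]
Now multiply \eqref{eq:delta} by $\psi_{qi}$, sum over $q$ and $i$, and substitute for $G_q$ and $E$:
\[
W\Big[1-\rho\Big(\sum_q\frac{\Psi_q^2}{\Lambda-e_q}+\sum_{q,i}\psi_{qi}^2\omega_i\Big)\Big]
=\Gamma\sum_q\frac{\Phi_q\Psi_q}{\Lambda-e_q}.
\]
The square bracket is at least $1-2/M^2-4/M>0$. Finally,
\[
\Phi_1\Psi_1=(\omega_3-\omega_1)(\omega_2-\omega_4),\qquad
\Phi_2\Psi_2=(\omega_4-\omega_1)(\omega_2-\omega_3).
\]
Since $\omega_i-\omega_{i'}=(\alpha_i-\alpha_{i'})\omega_i\omega_{i'}$, we get $\Phi_q\Psi_q=\omega_1\omega_2\omega_3\omega_4H_q(\alpha)$. The lemma follows.
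\done

Two more facts are needed. The passive groups create no multiplicity of their own, and the amplifier sets the general level of prices.

\begin{lemma}\label{lem:unique}
Suppose all rules are ordinary, and fix $r$. Every $t\in[0,1]^N$ has exactly one settled extension. On settled vectors, $t$ is a continuous function of the price vector.
\end{lemma}
\pf{Lemma~\ref{lem:unique}} See Appendix~\ref{app:unique}.

\begin{lemma}\label{lem:share}
Let $r\le1$. Suppose that at a settled vector the variables indexed by $I$ have a common value $t_*$ satisfying \eqref{eq:tstar}. Then every price is within $10/J$ of $t_1$.
\end{lemma}
\pf{Lemma~\ref{lem:share}} See Appendix~\ref{app:share}.

\pf{Theorem~\ref{th:main}}
Apply Lemma~\ref{lem:normal} with $J=\lceil10/\eps\rceil$, and build the network with $M=M_0$. By Lemma~\ref{lem:market}(a), the equilibrium stock vectors are the settled vectors at which the active groups also satisfy the entry condition. By Lemma~\ref{lem:test}, these are the settled vectors with $(t_1,\dots,t_N)\in\Sol(Q)$. By Lemma~\ref{lem:passive}, every point of $\Sol(Q)$ occurs. This proves (a).

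By Lemma~\ref{lem:unique} there is a continuous bijection from the equilibrium price vectors to $\Sol(Q)$, and hence to $\Sol(P)$. Its domain is compact, so it is a homeomorphism. This proves (b). Part (c) is Lemma~\ref{lem:share}.
\done

\subsection{Consequences}

\begin{theorem}\label{th:shape}
For every plain network and every $\delta$, the set of equilibrium payoff vectors is homeomorphic to a nonempty finite simplicial complex. Conversely, for every such complex there is a plain network whose set of equilibrium payoff vectors is homeomorphic to it for all $\delta\in(0,1)$.
\end{theorem}
\pf{Theorem~\ref{th:shape}}
The set is nonempty, compact and semialgebraic by Lemma~\ref{lem:prices}. Every compact semialgebraic set is homeomorphic to a finite simplicial complex \citep[Chapter 5]{BPR2006}.

For the converse, take a complex with vertices $1,\dots,\ell$. Put $s_1=1-t_1$ and $s_i=t_i$ for $i>1$, and let
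\[
F(t)=\Big(\sum_is_i-1\Big)^2+\sum_{A\ne\emptyset\text{ not a face}}\ \prod_{i\in A}s_i .
\]
On the unit cube $F\ge0$, and its zero set is a realization of the complex that contains $t=0$. Let $P_i=-F$ for all $i$. A solution with $F(t)>0$ would have $t=0$, which is impossible. So $\Sol(P)$ is the zero set, and Theorem~\ref{th:main}(b) applies.
\done

The class $\mathrm{FIXP}_a$ consists of the problems that reduce in polynomial time to approximating a fixed point of a Brouwer map given by a circuit over $+,-,\times,/,\max,\min$, to a distance given in binary \citep{EY2010}. It contains PPAD. The class $\exists\mathbb R$ consists of the problems that reduce to deciding existential sentences over the reals. It contains NP.

\begin{theorem}\label{th:hard}
Let the input be a plain network and a rational friction $r>0$.
\begin{enumerate}
\item[(a)] Given also $\eta>0$ in binary, computing a triple within distance $\eta$ of an equilibrium is $\mathrm{FIXP}_a$-complete.
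\item[(b)] Deciding whether there are two equilibria with different payoffs is $\exists\mathbb R$-complete.
\item[(c)] Fix $\eps\in(0,1/2)$ and let $r\le1$. It is $\exists\mathbb R$-hard to distinguish the following cases:
\begin{itemize}
\item for every $\beta\in[0,1]$, some equilibrium gives each producer a payoff within $\eps$ of $\beta$;
\item equilibrium payoffs are unique, and each producer gets at least $1-\eps$.
\end{itemize}
\end{enumerate}
The networks in the reductions do not depend on $r$. They work for every $r>0$ in (a) and (b), and for every $r\in(0,1]$ in (c).
\end{theorem}
\pf{Theorem~\ref{th:hard}} See Appendix~\ref{app:hard}.

\section{Share Of Surplus With Patient Agents}\label{patient}
We now ask how small the friction must be before the limit $\delta\to1$ describes the payoffs of producers and consumers.

\begin{theorem}\label{th:slow}
Fix a rational $\eps\in(0,1/2)$.
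\begin{enumerate}
\item[(a)] For every $\ell\ge2$ there is a plain network with $\ell^{O(1)}$ nodes such that in every equilibrium
\begin{itemize}
\item each producer gets at least $1-\eps$ and each consumer at most $\eps$, if $2^{-2^\ell}<r\le1$;
\item each producer gets at most $\eps$ and each consumer at least $1-\eps$, if $0<r<2^{-2^\ell}$.
\end{itemize}
\item[(b)] There is a polynomial $d$ such that the following holds in every plain network. If $r,r'<2^{-2^{d(|\cV|)}}$, then every equilibrium price vector at $r$ is within $\eps$, in each coordinate, of an equilibrium price vector at $r'$.
\item[(c)] In a plain network without middlemen, the conclusion of (b) holds whenever $r,r'\le\eps^2/(2|\cE|)$.
\end{enumerate}
\end{theorem}

{\it Remark:} Since $r\ge1-\delta$, the first case of (a) covers all $\delta$ with $\exp(-1/(2|\cE|))\le\delta<1-2^{-2^\ell}$. There is no conflict with \citet[Theorem 5.1]{NSB2013}, which says that a patient producer and consumer together get almost the whole surplus. That is true in both cases of (a). The sum of the two payoffs converges quickly, but their split does not.

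\pf{Theorem~\ref{th:slow}}
Parts (b) and (c) are proved in Appendix~\ref{app:upper}. For (a) the network has to measure $r$. A rule with $e=1$ is sensitive to $r$, but it is also sensitive to the total stock $S$, which we do not know exactly. We make two measurements and eliminate $S$.

Let $J\ge10/\eps$ be a fixed power of two. We will have $n=2^\nu$, with $\nu$ chosen below. Define a system $P$ as follows.
\begin{itemize}
\item The variables $t_2$ and $t_3$ have the zero polynomial.
\item A chain of $\nu-2$ variables starts from $t_2$. Each variable $t$ in it has the polynomial $2t'-t$, where $t'$ is its predecessor. The last one is called $t_4$, so $t_4=\clip(nt_2/4)$.
\item The variable $\tau_0$ has the polynomial $1-2\tau_0$, and $\tau_i$ has $\tau_{i-1}^2-\tau_i$ for $1\le i\le\ell$. So $\tau_\ell=2^{-2^\ell}$.
\item The variable $t_1$ has $P_1=12t_3-6t_2+3t_2t_3-8t_4t_3-2\tau_\ell t_2t_3$.
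\end{itemize}
Apply Lemma~\ref{lem:normal}. Then replace the rules of $t_2$ and $t_3$ by rules with $e=1$ and the lists
\[
(6+t_2,\,3,\,4,\,0,\,6+t_3)\quad\text{and}\quad(6+t_3,\,3,\,4,\,0,\,6+t_2,\ 6+t_3,\,3,\,4,\,0,\,6+t_2),
\]
respectively. The system has size $O(\ell+\nu)$, so $M_0\le(\ell+\nu)^C$ for a constant $C$ that depends only on $\eps$. We can therefore choose $\nu=O(\log\ell)$ with $M=2^\nu/J\ge M_0$. The resulting network has $n=2^\nu$ consumers and $\ell^{O(1)}$ nodes.

Take any equilibrium. Its stock vector is settled. By Lemma~\ref{lem:test}, every variable with an ordinary rule satisfies its condition in $\Sol(Q)$. The two replaced rules imposed no condition, so $t\in\Sol(Q)$.

For $v\in\{2,3\}$ we have $H_1=-3(2+t_v)$ and $H_2=6+t_v$. Let $\Lambda_v$ be the value of $\Lambda$ for $t_v$. By Lemma~\ref{lem:test}, $z_{g_v}$ has the sign of
\[
(\Lambda_v-1)H_1+\Lambda_vH_2=6-(2\Lambda_v-3)\,t_v .
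\]
This is positive if $t_v=0$ and negative if $t_v=1$. So the entry condition forces it to vanish, and
\[
0<t_v=\frac6{2\Lambda_v-3}\le\frac6{2n-25}\le\frac4n .
\]
In particular $t_4=nt_2/4$. Let $\Omega$ be the sum of $1/(R-\alpha_i)$ over the first list. Up to order, the second list is two copies of the first. Hence
\[
\Lambda_2=r+n-5-\Omega,\qquad \Lambda_3=r+n-10-2\Omega,
\]
and so
\[
\frac{12}{t_2}-\frac6{t_3}=2(2\Lambda_2-\Lambda_3)-3=2r+2n-3 .
\]
Multiplying by $t_2t_3$ and substituting in $P_1$ gives
\[
P_1(t)=2\,t_2t_3\,\big(r-2^{-2^\ell}\big).
\]
Thus $t_1=1$ if $r>2^{-2^\ell}$, and $t_1=0$ if $r<2^{-2^\ell}$. Lemma~\ref{lem:share} completes the proof.
\done

\section{Conclusions And Future Work}\label{conc}
With one layer of middlemen and no heterogeneity beyond the graph, the set of equilibrium payoffs can have the shape of any nonempty finite complex. The shares of surplus are then hard to predict, and the patient limit can require doubly exponential patience. A general and tractable theory of bargaining power in this model must therefore restrict the network or the costs, or select among equilibria. Selection alone would not remove the slow convergence, which holds in every equilibrium.

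Our networks are dense, contain direct links between producers and consumers, and use the exact symmetry of plain parameters. We do not know whether the same results hold for plain networks of bounded degree, or when all trade must pass through a middleman. We make no claim about generic costs, or about profiles that satisfy the incentive conditions only approximately.

\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:prices}}\label{app:prices}
Equations \eqref{eq:p}--\eqref{eq:c} can be written as $D_i=0$, where
\[
D_i=r(\mathbf 1_{i\in\cC}-x_i)+\sum_{j:(i,j)\in\cE}\kappa_{ij}\pos{x_j-x_i}-\sum_{j:(j,i)\in\cE}\kappa_{ij}\pos{x_i-x_j}
\]
and each $\kappa_{ij}$ is $1$, $\mu_j$ or $1-\mu_j$. The map $x\mapsto x+D/(r+|\cV|)$ preserves the coordinatewise order. Adding a constant $a$ to every coordinate of $x$ adds $a|\cV|/(r+|\cV|)$ to every coordinate of the image. So the map is a contraction in the maximum norm, uniformly in $\mu$. It is continuous in $\mu$ and sends the unit cube into itself. This proves the claims about $x$.

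Let $D'_m$ be the right side of \eqref{eq:bal} minus its left side. On the unit cube consider the map
\begin{equation}\label{eq:fix}
(\lambda,\mu,x)\mapsto\clip(\lambda+z,\ \mu+D',\ x+D),
\end{equation}
with $\clip$ applied to each coordinate. We have $D_i\ge0$ when $x_i=0$ and $D_i\le0$ when $x_i=1$. The same holds for $D'_m$ and $\mu_m$. So $D=0$ and $D'=0$ at a fixed point, and the fixed points are exactly the equilibria. They form a compact semialgebraic set, which is nonempty by Brouwer's theorem.
\done

\subsection{Proof of Lemma~\ref{lem:market}}\label{app:market}
Take any state. The function $x\mapsto rx-\sum_c\pos{y_c-x}$ is strictly increasing and vanishes at the price of each free producer. So these producers share a price $x_0$. A seller $s$ with the highest price has $b_s\le0$, so by \eqref{eq:agg} the function is nonpositive at $x_s$. Hence $x_s\le x_0$ for all sellers. Likewise $y\mapsto\sum_sw_s\pos{y-x_s}-r(1-y)$ is strictly increasing, vanishes at the price of each free consumer, and is nonnegative at every $y_c$. So the free consumers share a price $y_0$, and $y_c\ge y_0$ for all $c$.

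Let $\underline x$ be the lowest seller price, and put $\gamma=\pos{y_0-\underline x}$. A seller with price $\underline x$ has $b_s\ge0$ and is linked to all free consumers. Therefore $r\underline x\ge n\gamma/2$.

Now assume either that $w$ is feasible or that the state is part of an equilibrium. In both cases
\begin{equation}\label{eq:low}
x_s<y_0\ \Rightarrow\ w_s\le2T_s .
\end{equation}
This needs proof only for a group $g$ in an equilibrium. If $x_g<y_0$, each member trades with probability one with at least $n/2$ consumers, and it has one supplier. So \eqref{eq:bal} gives $\mu_m\le2/n$, and $w_g\le2L_g/n\le2T_g$.

We claim that $x_0<y_0$. Suppose not. For each consumer $c$, \eqref{eq:agg} and \eqref{eq:low} give
\begin{align*}
0\ge r(1-y_c)-r(1-y_0)
&=\sum_{s:\,c\notin A_s}w_s\big(\pos{y_c-x_s}-\pos{y_0-x_s}\big)-\sum_{s:\,c\in A_s}w_s\pos{y_0-x_s}\\
&\ge M\pos{y_c-x_0}-2k\gamma ,
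\end{align*}
where in the first sum we kept only the free producers. Hence
\[
n\gamma/2\le r\underline x\le rx_0=\sum_c\pos{y_c-x_0}\le2kn\gamma/M .
\]
As $M>4k$, this forces $\gamma=0$ and $x_0=0$. But if $\gamma=0$, then \eqref{eq:agg} gives $y_0=1$, contradicting $x_0\ge y_0$. We conclude that $x_s\le x_0<y_0\le y_c$ for all $s$ and $c$.

\medskip\noindent{\it Part (a).} In an equilibrium, every link to a consumer thus has $\lambda=1$. For $m\in g$, equation \eqref{eq:bal} becomes
\[
\mu_m=\frac{\lambda_{p(g)m}}{\lambda_{p(g)m}+n-|A_g|},
\]
which increases from $0$ to $T_g/L_g$ as $\lambda_{p(g)m}$ goes from $0$ to $1$. So $w$ is feasible and satisfies the entry conditions. Conversely, given such a $w$, put $\mu_m=w_g/L_g$, let $\lambda=1$ on links to consumers, and solve the last display for $\lambda_{p(g)m}$. Together with the prices of this state, this is an equilibrium.

\medskip\noindent{\it Part (b).} The positive parts displayed in \eqref{eq:agg} can now be dropped, which gives \eqref{eq:lins} and \eqref{eq:linc}. Subtracting the equations of a free producer and of a free consumer gives the equalities in \eqref{eq:rels} and \eqref{eq:relc}. Let $Z=\max_{s,c}\zeta_{sc}$. Apply these equalities to the lowest seller, for which $b_s\ge0$, and to the highest consumer. Since $n,S\ge M$, we get $Z\le1+2kZ/M$, and so $Z\le1+4k/M$. This proves \eqref{eq:zeta}. The interval in \eqref{eq:relc} follows from $h_c\le k$ and $4k^2/M\le1/25$.
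\done

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
Add a variable $t_*$ with the polynomial $1-t_1-Jt_1t_*$. It is forced to equal $1$ if $t_1=0$, and $\clip((1-t_1)/(Jt_1))$ otherwise. This gives \eqref{eq:tstar}.

Let $a$ and $b$ be existing variables. Each of the following polynomials forces a new variable $t$ to the indicated value, which lies in $[0,1]$.
\begin{itemize}
\item A copy of $a$: use $a-t$.
\item The mean of $a$ and $b$: use $a+b-2t$.
\item The square of $a$: first make a copy $a'$, and use $H(t+a,\,1+a,\,a+a',\,0)$. By \eqref{eq:H} this equals $2(a^2-t)$ when $a'=a$.
\item The product $ab$: first make the squares $s_1$, $s_2$, $s_3$ of $a$, of $b$ and of their mean, and use $4s_3-s_1-s_2-2t$.
\end{itemize}
Let $I$ index $J^2$ copies of $t_*$. By repeated products, create a variable for each nonlinear monomial in $P$ and in the polynomial of $t_*$, and substitute it for that monomial. Now every polynomial is linear, except those of squares, which already have the required shape.

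In every linear polynomial that does not define a copy, replace each term $\pm\kappa a$, with $\kappa$ a positive integer, by $\pm$ the sum of $\kappa$ fresh copies of $a$. Each linear polynomial, including those of copies, is now a difference $\beta-\beta'$ of two forms, and its own variable does not occur in $\beta$. Replace it by $H(\beta',\beta+1,\beta,\beta)$, which is twice as large by \eqref{eq:H}.

Each step adds variables whose values are determined by the old ones, and preserves the signs of the old polynomials at those values. So each step preserves the solution set up to a bijective projection. There are polynomially many steps, and zero polynomials remain zero.
\done

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
Let $w$ and $w'$ be settled extensions of the same $t$, and mark quantities at $w'$ with primes. Put $\xi_s=(x_0-x_s)/z_0$ and $\theta=\max_{s,c}|\zeta_{sc}-\zeta'_{sc}|$. Note that
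\begin{equation}\label{eq:split}
\zeta_{sc}=1+\xi_s+\hat h_c/(r+S).
\end{equation}

\noindent{\it Sellers.} By Lemma~\ref{lem:passive}, $b_s=0$ unless $s$ is an active group $g=g_v$ or its supplier $p$. For these,
\[
b_g/z_0=-\pos{\xi_p-\xi_g},\qquad b_p/z_0=(L_g-t_v)\pos{\xi_p-\xi_g}.
\]
In both cases $b_s/z_0$ is a nondecreasing function of $\xi_s$ minus the $\xi$ of its partner, and it is the same function at $w$ and at $w'$. So a seller that maximizes $\xi_s-\xi'_s$ has $b_s/z_0\ge b'_s/z'_0$. For this seller \eqref{eq:rels} gives $\xi_s-\xi_s'\le k\theta/M$. By symmetry, $|\xi_s-\xi'_s|\le k\theta/M$ for all $s$.

\medskip\noindent{\it Passive stocks.} By \eqref{eq:relc},
\begin{equation}\label{eq:hdiff}
\hat h_c-\hat h'_c=\sum_{s:\,c\in A_s}(w_s-w'_s)\zeta_{sc}+\sum_{s:\,c\in A_s}w'_s(\zeta_{sc}-\zeta'_{sc}).
\end{equation}
The second sum is at most $k\theta$ in absolute value. The first is $(w_g-w'_g)\zeta_{gc}$ if a passive group $g$ misses $c$, and is zero otherwise. In particular it is zero on $A_{p(g)}$ for every passive $g$. By Lemma~\ref{lem:passive}, $\hat h$ has equal sums over $A_g$ and $A_{p(g)}$, and so does $\hat h'$. As $\zeta_{gc}\ge1$ and the two sets have equal size, we obtain $|w_g-w'_g|\le2k\theta$.

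\medskip\noindent{\it Consumers.} Since $\zeta_{gc}\le2$, equation \eqref{eq:hdiff} now gives $|\hat h_c-\hat h'_c|\le5k\theta$. There are $N+M\le2M$ passive groups, so $|S-S'|\le4kM\theta$. Using $\hat h_c\le2k$ and $S,S'\ge M$, we get
\[
\Big|\frac{\hat h_c}{r+S}-\frac{\hat h'_c}{r+S'}\Big|\le\frac{5k\theta+8k^2\theta}{M}.
\]
By \eqref{eq:split}, $\theta\le14k^2\theta/M$. Hence $\theta=0$ and $w=w'$.

\medskip
It remains to recover $t$ from the prices. Under ordinary rules, a bias consumer $c$ is missed only by $\sigma^+$. So \eqref{eq:relc} gives $(r+S)(y_c-y_0)=y_c-x_{\sigma^+}>0$, which determines $S$ as a continuous function of the prices. At the gauge consumer $c$ of $t_v$, it gives
\[
(r+S)(y_c-y_0)=(y_c-x_{p^+})+(y_c-x_{p^-})+t_v\,(y_c-x_{g_v}).
\]
As $y_c>x_{g_v}$, this determines $t_v$ continuously.
\done

\subsection{Proof of Lemma~\ref{lem:share}}\label{app:share}
By Lemma~\ref{lem:passive}, each outlet has the same price as the meter. By \eqref{eq:relc}, each of the $M$ groups of the amplifier then has stock within $1/25$ of $1+J^2t_*$. The free producers contribute $M$ to $S$, and so do the producers that miss outlets. All other sellers together contribute at most $M$. So
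\[
J^2t_*+2\le S/M\le J^2t_*+5 .
\]
By \eqref{eq:agg} and \eqref{eq:zeta}, $rx_0=z_0\tilde n$ and $r(1-y_0)=z_0\tilde S$, where $\tilde n/n$ and $\tilde S/S$ lie in $[1,1+4k/M]$. Since $x_0+z_0+(1-y_0)=1$,
\[
x_0=\frac{\tilde n}{\tilde n+r+\tilde S},\qquad z_0=\frac r{\tilde n+r+\tilde S}\le\frac1n .
\]
Put $\beta=J+J^2t_*\ge J$. Recall that $n=JM$, $4k/M\le1/(25k)$ and $k\ge J^2+5$. It follows that $\tilde n/M\in[J,J+1]$ and $(\tilde n+r+\tilde S)/M\in[\beta,\beta+8]$. Therefore
\[
\frac J\beta-\frac8J\le\frac J{\beta+8}\le x_0\le\frac{J+1}\beta\le\frac J\beta+\frac1J .
\]
By \eqref{eq:tstar}, $|J/\beta-t_1|\le1/J$. By \eqref{eq:zeta}, every price is within $2z_0\le1/J$ of $x_0$. The three errors add up to at most $10/J$.
\done

\subsection{Proof of Theorem~\ref{th:hard}}\label{app:hard}
The equilibria are the fixed points of \eqref{eq:fix}, which is computed by a circuit of polynomial size over $+,-,\times,\max,\min$. This gives membership in both (a) and (b).

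\medskip\noindent{\it Hardness in (a).} \cite{EY2010} prove that it is $\mathrm{FIXP}_a$-complete to compute a point within a given distance of a Nash equilibrium of a three-player game with rational payoffs. After a positive affine change, the payoffs are binary fractions in $[0,1)$ of polynomial length. Each is the forced value of the last variable in a chain with polynomials $\kappa+t'-2t$. Here $\kappa$ runs through the binary digits from last to first, and $t'$ is the previous variable, or $0$ at the start.

For player $i$ and action $a$, introduce variables $s_{ia}$, $U_{ia}$ and $\beta_i$, with the respective polynomials
\[
1+U_{ia}-3\beta_i,\qquad F_{ia}-U_{ia},\qquad \sum_as_{ia}-1 .
\]
Here $F_{ia}$ is the multilinear expression for the expected payoff of $a$ against $s_{-i}$, with the chain variables in place of the payoffs. This system has polynomial size.

Consider a solution. If $\sum_as_{ia}>1$, then $\beta_i=1$, which forces every $s_{ia}$ to be $0$. If $\sum_as_{ia}<1$, then $\beta_i=0$, which forces every $s_{ia}$ to be $1$. Both are contradictions. So $s$ is a mixed strategy profile, and $U_{ia}$ is the expected payoff of $a$. If $s_{ia}>0$ and $a'\ne a$, then $s_{ia'}<1$, and so $U_{ia}\ge3\beta_i-1\ge U_{ia'}$. Thus $s$ is a Nash equilibrium. In the network of Theorem~\ref{th:main}, an approximation of an equilibrium state within $\eta/|\cV|$ in each coordinate gives such an $s$ within $\eta$, by summing over groups.

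\medskip\noindent{\it Hardness in (b) and (c).} \cite{AAM2022} prove that it is $\exists\mathbb R$-complete to decide whether a set of equations of the types $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[1/2,2]$. Write the variables as $(1+3s_i)/2$ with $s_i\in[0,1]$, and clear denominators. Let $F(s)$ be the sum of the squares of the resulting polynomials. Give $t_1$ the polynomial $F$, and give each $s_i$ the polynomial $-F$. This system has polynomial size.

If $F$ has no zero in the cube, the only solution is $t_1=1$, $s=0$. If $F(s)=0$, then $(t_1,s)$ is a solution for every $t_1\in[0,1]$. Parts (b) and (c) now follow from Theorem~\ref{th:main}.
\done

\subsection{Proof of Theorem~\ref{th:slow}(b) and (c)}\label{app:upper}
{\it Part (b).} Let $\mathcal X(r)$ be the set of equilibrium price vectors at friction $r$, and measure distances in the maximum norm. For fixed $x\in[0,1]^{\cV}$, the distance from $x$ to $\mathcal X(r)$ is a bounded semialgebraic function of $r$. It therefore converges as $r\to0$. These distances are $1$-Lipschitz in $x$, so the convergence is uniform on the cube.

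Let $\mathcal R$ be the set of $r_0>0$ such that the conclusion of (b) holds for all $r,r'\in(0,r_0)$. By the uniform convergence, $\mathcal R$ is a nonempty interval with left endpoint $0$. It is defined by a formula with two blocks of quantifiers. The formula has polynomially many variables and polynomials, of bounded degree and with integer coefficients of polynomial length.

Quantifier elimination \citep[Theorem 14.16]{BPR2006} turns such a formula into a quantifier-free one in $r_0$, whose integer polynomials have degrees and coefficient lengths at most $2^{\operatorname{poly}(|\cV|)}$. If $\mathcal R$ is bounded, its right endpoint is a root of one of these polynomials that is not identically zero. By Cauchy's bound, a nonzero root of a nonzero integer polynomial with coefficients of absolute value at most $A$ has absolute value at least $1/(1+A)$. So the endpoint is at least $2^{-2^{\operatorname{poly}(|\cV|)}}$.

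\medskip\noindent{\it Part (c).} For a link $(p,c)$ put $f_{pc}=\pos{z_{pc}}/r$. Then $x_p=\sum_cf_{pc}$ and $x_c=1-\sum_pf_{pc}$, so $0\le f_{pc}\le1$. Mark quantities at $r'$ with primes. Since $f_{pc}z_{pc}\ge0$ and $f'_{pc}z'_{pc}\ge0$,
\[
\sum_i(x_i-x'_i)^2=-\sum_{(p,c)\in\cE}(f_{pc}-f'_{pc})(z_{pc}-z'_{pc})
\le\sum_{(p,c)\in\cE}\big(f_{pc}z'_{pc}+f'_{pc}z_{pc}\big)\le(r+r')|\cE|\le\eps^2 .
\]
\done

\begin{thebibliography}{99}

\bibitem[Abrahamsen et~al.(2022)]{AAM2022}
Abrahamsen, M., A. Adamaszek, T. Miltzow. 2022. The art gallery problem is $\exists\mathbb R$-complete. {\it Journal of the ACM} 69(1).

\bibitem[Balkenborg and Vermeulen(2014)]{BV2014}
Balkenborg, D., D. Vermeulen. 2014. Universality of Nash components. {\it Games and Economic Behavior} 86, 67--76.

\bibitem[Basu et~al.(2006)]{BPR2006}
Basu, S., R. Pollack, M.-F. Roy. 2006. {\it Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.

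\bibitem[Blume et~al.(2009)]{Blume2009}
Blume, L., D. Easley, J. Kleinberg, \'E. Tardos. 2009. Trading networks with price-setting agents. {\it Games and Economic Behavior} 67(1), 36--50.

\bibitem[Datta(2003)]{Datta2003}
Datta, R.~S. 2003. Universality of Nash equilibria. {\it Mathematics of Operations Research} 28(3), 424--432.

\bibitem[Etessami and Yannakakis(2010)]{EY2010}
Etessami, K., M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. {\it SIAM Journal on Computing} 39(6), 2531--2597.

\bibitem[Garg et~al.(2017)]{Garg2017}
Garg, J., R. Mehta, V.~V. Vazirani, S. Yazdanbod. 2017. Settling the complexity of Leontief and PLC exchange markets under exact and approximate equilibria. {\it Proceedings of STOC}.

\bibitem[Gu et~al.(2024)]{GWW2024}
Gu, C., L. Wang, R. Wright. 2024. Intermediaries, inventories and endogenous dynamics in frictional markets. Working paper.

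\bibitem[Hajiaghayi and Mahdavi(2026)]{HM2026}
Hajiaghayi, M., M. Mahdavi. 2026. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931.

\bibitem[Hajiaghayi and Shin(2026)]{HS2026}
Hajiaghayi, M., S. Shin. 2026. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216.

\bibitem[Hansen et~al.(2011)]{Hansen2011}
Hansen, K.~A., M. Kouck\'y, N. Lauritzen, P.~B. Miltersen, E.~P. Tsigaridas. 2011. Exact algorithms for solving stochastic games. {\it Proceedings of STOC}.

\bibitem[Manea(2011)]{Manea2011}
Manea, M. 2011. Bargaining in stationary networks. {\it American Economic Review} 101(5), 2042--2080.

\bibitem[Manea(2017)]{Manea2017}
Manea, M. 2017. Bargaining in dynamic markets. {\it Games and Economic Behavior} 104, 59--77.

\bibitem[Mn\"ev(1988)]{Mnev1988}
Mn\"ev, N.~E. 1988. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. {\it Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346. Springer, 527--543.

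\bibitem[Nguyen et~al.(2013)]{NSB2013}
Nguyen, T., V.~G. Subramanian, R.~A. Berry. 2013. Searching and bargaining with middlemen. arXiv:1302.2869.

\bibitem[Nguyen et~al.(2016)]{NSB2016}
Nguyen, T., V. Subramanian, R. Berry. 2016. Delay in trade networks. {\it Operations Research} 64(3), 646--661.

\bibitem[Nosal et~al.(2019)]{NWW2019}
Nosal, E., Y.-Y. Wong, R. Wright. 2019. Intermediation in markets for goods and markets for assets. {\it Journal of Economic Theory} 183, 876--906.

\bibitem[Rubinstein and Wolinsky(1987)]{RW1987}
Rubinstein, A., A. Wolinsky. 1987. Middlemen. {\it Quarterly Journal of Economics} 102(3), 581--593.

\bibitem[Vigeral and Viossat(2016)]{VV2016}
Vigeral, G., Y. Viossat. 2016. Semi-algebraic sets and equilibria of binary games. {\it Operations Research Letters} 44(1), 19--24.

\end{thebibliography}
\end{document}
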